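\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\hy}{\hat{\mathbf{y}}_r}
\newcommand{\hY}{\hat{Y}_r}

\begin{document}

\title{Compress-Forward without Binning or Typicality for the Discrete
Memoryless One-Way and Two-Way Relay Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhong and Vu gave a rate region for the discrete memoryless two-way relay
channel that is achieved without Wyner-Ziv binning, by decoding the message and
the compression index jointly with a delay of one block. We give a short,
self-contained proof of their theorem and of its one-way counterpart, for finite
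alphabets. The relay picks its description by a race among exponential random
variables, as in the Poisson matching method of Li and Anantharam, so the
signals in each block have exactly the prescribed distribution. One union bound
then gives three terms, and their exponents are the three inequalities to be
proved for that receiver. No typical sets, covering lemma or packing lemma are
used, and there is no compression rate to eliminate. The proof includes the case
of equality in the compression constraints.
\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{I}{n} the relay channel (RC) of van der Meulen \cite{meulen}, a
third node assists the transmission from a sender to a receiver. Cover and
El Gamal \cite{cover} introduced compress-forward for this channel: the relay
describes what it has received, sorts the descriptions into Wyner-Ziv bins, and
transmits the bin index. El Gamal, Mohseni and Zahedi \cite{emz} found a second
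expression for the resulting rate, and Rankov and Wittneben \cite{rankov}
carried the scheme over to the two-way relay channel (TWRC). The noisy network
coding of Lim, Kim, El Gamal and Chung \cite{nnc} omits the bins, but repeats
one long message and decodes it after the last block.

Zhong and Vu \cite{zv} showed that the bins can also be omitted when every block
carries a new message that is decoded one block later. Their main result
\cite[Theorem 3]{zv} is the rate region of this scheme for the TWRC. Kramer and
Hou \cite{kh} obtained the one-way case independently. Both proofs introduce a
compression rate, bound it from below by a covering argument and from above by
joint typicality estimates, and then eliminate it.

Here we prove the theorem of Zhong and Vu, for finite alphabets, from one
elementary integral, the union bound and the weak law of large numbers. We use
the description itself as the compression index and give each possible
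description its own relay codeword and its own exponential random variable. The
relay and the receivers all maximize a likelihood divided by that variable. Each
inequality of the theorem then appears directly as the exponent of a likelihood
ratio.

The tools come from earlier work. The selection rule is the Gumbel-max trick,
which is the finite case of the Poisson functional representation of Li and
El Gamal \cite{sfrl}. Reusing the same variables at the decoder, in place of
covering and packing, is the idea of Li and Anantharam \cite{pml}, and our
Lemma~\ref{lem:race} is a pairwise form of their Poisson matching lemma. We
average likelihoods over unused codewords as Yassaee, Aref and Gohari \cite{yag}
do. The closest application is by Liu and Li \cite{liuli}, who use Poisson
matching to get a one-shot compress-forward bound for the primitive relay
channel. Their networks are acyclic and exclude the two channels studied here.
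What we add is a two-block decoding rule and its analysis, which recover the
index along with the message and so can be continued from block to block. The
rate regions themselves are not new.

Section~\ref{sec:model} fixes the models. Section~\ref{sec:one} gives the coding
argument for one receiver, and Section~\ref{sec:two} deduces the two-way theorem
from it. Section~\ref{sec:con} concludes.

\section{Channel Models}\label{sec:model}
All alphabets are finite, rates are nonnegative, and logarithms are binary. Bold
letters are sequences of length $n$, random or not. With sequences as arguments,
$p(\cdot|\cdot)$ means the $n$-fold product of the corresponding single-letter
law.

\subsection{Discrete Memoryless RC Model}
The DM-RC has transition law $p(y,y_r|x,x_r)$. The sender encodes a uniform
message into the inputs $x$. Each relay input $x_r$ is a function of the earlier
relay outputs $y_r$, and the receiver observes the outputs $y$.

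\subsection{Discrete Memoryless TWRC Model}
The DM-TWRC has transition law $p(y_1,y_2,y_r|x_1,x_2,x_r)$. User $i$ transmits
$x_i$, observes $y_i$, and has a uniform message of rate $R_i$ for the other
user. The two messages are independent, and the relay acts as above.

In either model, a code for \emph{compress-forward without binning} uses $b$
blocks of length $n$, with new messages in each of the first $b-1$. After block
$j$ the relay chooses a compression index $k_j$, and in block $j+1$ it sends the
codeword of $k_j$. The codewords of different indices are drawn independently.
After block $j+1$, each receiver jointly decodes $k_j$ and its message of block
$j$. We count a wrong index as an error too. As usual, a rate or rate pair is
achievable if it is a limit of rates at which the error probability can be made
arbitrarily small.

\section{One-Way Relay Channel}\label{sec:one}
This section analyzes a single receiver. The two-way channel will need no
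further error analysis.

\subsection{Achievable Rate without Binning}
\begin{thm}[{\cite[Theorem 1]{zv}}]\label{thm:one}
For a DM-RC, fix a law $p(x)p(x_r)p(y,y_r|x,x_r)p(\hat y_r|x_r,y_r)$ and put
$D=I(\hY;Y_r|X,X_r,Y)$. Compress-forward without binning achieves every rate $R$
with
\begin{align}
R&\le I(X;Y,\hY|X_r),\label{eq:r1}\\
R&\le I(X,X_r;Y)-D,\label{eq:r2}
\end{align}
provided that
\begin{align}
D\le I(X_r;Y).\label{eq:c}
\end{align}
\end{thm}

Condition \eqref{eq:c} is the constraint of \cite{zv}, because the Markov chain
$\hY-(X_r,Y_r)-(X,Y)$ gives $D=I(\hY;Y_r|X_r)-I(\hY;X,Y|X_r)$. The proof uses one
fact about exponential variables.

\begin{lem}\label{lem:race}
Let $q$ be a pmf on a finite set, let the $Z(k)$ be independent exponential
variables of mean one, and let $K=\argmax_k q(k)/Z(k)$. Then the maximizer is
almost surely unique, $K\sim q$, and
\begin{align*}
\Pr\{Z(v)\le tZ(u)\mid K=u\}\le t\,q(u)
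\end{align*}
whenever $q(u)>0$, $v\ne u$ and $t\ge0$.
\end{lem}

\begin{proof}
For weights $a(k)\ge0$ with $a(u)>0$, say that $u$ \emph{wins} if it is the
unique maximizer of $a(k)/Z(k)$. This has probability
\begin{align*}
\int_0^\infty e^{-z}\prod_{k\ne u}e^{-za(k)/a(u)}\,dz=\frac{a(u)}{\sum_k a(k)}.
\end{align*}
The choice $a=q$ proves the first two claims. Now add $tq(u)$ to the weight of
$v$. Then $u$ wins with probability $q(u)/(1+tq(u))\ge q(u)(1-tq(u))$, and when
it does, both $K=u$ and $Z(v)>tZ(u)$ hold.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
Fix $b$ and let $L=\lceil2^{nR}\rceil$. A compression index is a sequence
$k\in\hat{\mathcal Y}_r^n$.

\subsubsection{Codebook generation}
For all blocks $j\in[1:b]$, messages $m\in[1:L]$ and indices $k$, draw
independently
\begin{itemize}
\item a sender codeword $\bx_j(m)\sim p(\bx)$,
\item a relay codeword $\bx_{r,j}(k)\sim p(\bx_r)$,
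\item an exponential variable $Z_j(k)$ of mean one.
\end{itemize}

\subsubsection{Encoding}
The values $k_0$ and $m_b$ are fixed in advance. In block $j$ the sender
transmits $\bx_j(m_j)$ and the relay transmits $\bx_{r,j}(k_{j-1})$. The relay
receives $\by_{r,j}$ and sets
\begin{align}
k_j=\argmax_k\ \frac{p(k\,|\,\bx_{r,j}(k_{j-1}),\by_{r,j})}{Z_j(k)}.
\label{eq:enc}
\end{align}

\subsubsection{Decoding}
The receiver starts from $\hat k_0=k_0$. After block $j+1$ it outputs a pair
$(\hat m_j,\hat k_j)$ that maximizes $s(m,k)/Z_j(k)$, where
\begin{align*}
s(m,k)={}&p(\by_j,k\,|\,\bx_j(m),\bx_{r,j}(\hat k_{j-1}))\\
&\times p(\by_{j+1}\,|\,\bx_{r,j+1}(k)).
\end{align*}
Here and in \eqref{eq:enc}, $k$ takes the place of $\hy$, and ties are broken in
a fixed order.

\subsubsection{Error analysis}
Let $\mathcal E_j$ be the event that the decoder, when run with the true
$k_{j-1}$, does not return $(m_j,k_j)$. If any decision is wrong, then
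$\mathcal E_j$ occurs at the first such $j$. So it suffices to show that
$\Pr(\mathcal E_j)\to0$ for each $j<b$.

Write $\bx,\bx_r,\by,\by_r$ for the signals of block $j$, and $\bx_r',\by'$ for
those of block $j+1$. Put $\hy=k_j$ and $q=p(\cdot|\bx_r,\by_r)$, and let $T$
consist of these seven sequences and $m_j$. The message and the index sent in a
block are independent of that block's codebook. We may therefore draw first the
signals of block $j$, then $Z_j$ (which determines $\hy$), then the signals of
block $j+1$ (independently of all this), and last the unused codewords
$\bx_j(m)$, $m\ne m_j$, and $\bx_{r,j+1}(k)$, $k\ne\hy$. This shows three things.
\begin{itemize}
\item[(a)] The tuple $(\bx,\bx_r,\by,\by_r,\hy)$ is i.i.d.\ with law $p$, by
Lemma~\ref{lem:race}. So is the pair $(\bx_r',\by')$.
\item[(b)] Given $T$, the unused codewords are independent and have their
original laws.
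\item[(c)] Given $T$ and the unused codewords, $Z_j$ is conditioned only on
$\hy$ winning with weights $q$.
\end{itemize}

The true pair has $s^*=p(\by,\hy|\bx,\bx_r)\,p(\by'|\bx_r')>0$. Another pair
$(m,k)$ can be chosen only if
\begin{align*}
Z_j(k)\le tZ_j(\hy),\qquad t=s(m,k)/s^*.
\end{align*}
Under the conditioning in (c), this has probability at most $t\,q(\hy)$ if
$k\ne\hy$, by Lemma~\ref{lem:race}. If $k=\hy$, it has probability
$\mathbf 1\{t\ge1\}\le t$.

Now average these bounds over the unused codewords. By (b), the first factor of
$s(m,k)$ averages to $p(\by,k|\bx_r)$ when $m$ is wrong, and the second averages
to $p(\by')$ when $k$ is wrong. Sum over the wrong pairs, using
$\sum_k p(\by,k|\cdot)=p(\by|\cdot)$. The result is
\begin{align}
\Pr(\mathcal E_j\mid T)\le\min\{1,A+B+C\},\label{eq:bound}
\end{align}
where $A$ accounts for a wrong message only, $B$ for a wrong index only, and $C$
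for both:
\begin{align*}
A&=(L-1)\,\frac{p(\by,\hy|\bx_r)}{p(\by,\hy|\bx,\bx_r)},\\
B&=\frac{q(\hy)\,p(\by|\bx,\bx_r)\,p(\by')}{s^*}
  =\frac{p(\hy|\bx_r,\by_r)}{p(\hy|\bx,\bx_r,\by)}\,
   \frac{p(\by')}{p(\by'|\bx_r')},\\
C&=(L-1)\,\frac{p(\by|\bx_r)}{p(\by|\bx,\bx_r)}\,B.
\end{align*}
If $R=0$, then $A=C=0$ and only $B$ matters. Apart from this, (a) and the law of
large numbers give, in probability,
\begin{align*}
\tfrac1n\log A&\to R-I(X;Y,\hY|X_r),\\
\tfrac1n\log B&\to D-I(X_r;Y),\\
\tfrac1n\log C&\to R+D-I(X,X_r;Y).
\end{align*}
The second line uses $p(\hat y_r|x_r,y_r)=p(\hat y_r|x,x_r,y,y_r)$. If
\eqref{eq:r1}--\eqref{eq:c} are strict, the three limits are negative, and
\eqref{eq:bound} gives $\Pr(\mathcal E_j)\to0$ by bounded convergence.

\subsubsection{Equality cases}
To allow equalities, take $0<\epsilon<1/2$. Run the code at rate
$(1-2\epsilon)R$, with $\hY$ replaced by an erasure symbol independently with
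probability $\epsilon$ (a standard device \cite[Ch.~16]{egk}). This multiplies
$D$ by $1-\epsilon$ and retains at least a fraction $1-\epsilon$ of
$I(X;Y,\hY|X_r)$. Thus \eqref{eq:r1} and \eqref{eq:r2} become strict unless
$R=0$, and in either case $A,C\to0$.

Likewise \eqref{eq:c} becomes strict, so that $B\to0$, unless $D=I(X_r;Y)=0$. In
that last case $p(k|\bx,\bx_r,\by)=q(k)$ and $p(\by'|\bx_{r,j+1}(k))=p(\by')$ for
all $k$, almost surely. So $s(m_j,\cdot)$ is a positive multiple of $q$, and by
\eqref{eq:enc} the true pair beats every other pair $(m_j,k)$. The term $B$ can
then be deleted from \eqref{eq:bound}.

Hence, for every $\epsilon$ and $b$, the error probability averaged over the
codebooks tends to zero as $n\to\infty$. Fix codewords and values $Z_j(k)$ that
do at least as well as the average. This gives deterministic codes of rate at
least $(1-2\epsilon)(1-1/b)R$, which is arbitrarily close to $R$.
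\end{proof}

\subsection{Comparison with Earlier Compress-Forward Proofs}
The rate of the original scheme, in the form given in \cite{emz}, follows by an
observation of Kramer and Hou \cite{kh}.

\begin{cor}[{\cite[Theorem 2]{zv}}]
On a DM-RC, compress-forward without binning achieves every $R$ that satisfies
\eqref{eq:r1} and \eqref{eq:r2} for some law as in Theorem~\ref{thm:one}.
\end{cor}

\begin{proof}
If \eqref{eq:c} fails, then \eqref{eq:r2} gives $R<I(X;Y|X_r)$.
Theorem~\ref{thm:one} with a constant $\hY$ achieves this rate.
\end{proof}

\begin{rem}
The proof in \cite{zv} has five error events. Two of them, that the relay finds
no description and that the true sequences are atypical, need the covering lemma
and the conditional typicality lemma. They have no counterpart here, because (a)
is exact. The other three correspond to $A$, $B$ and $C$. In \cite{zv,kh} they
need joint typicality estimates and the elimination of a compression rate $R_r$,
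whereas here they need only the marginals of $p$. Those analyses also leave no
admissible $R_r$ when \eqref{eq:c} is an equality, a case that Step 5 covers.
\end{rem}

\begin{rem}
The primitive relay bound of Liu and Li \cite[Corollary 7]{liuli} has two terms,
analogous to $A$ and $C$, and an extra logarithmic factor. It is proved by
decoding the description softly, through a refinement lemma built on the
generalized Poisson matching lemma. Maximizing over pairs avoids that step. It
also recovers the relay input that is needed to decode the next block, at the
cost of the term $B$.
\end{rem}

\begin{rem}
The usual compression rate is implicit in the code. Take $R_r>I(\hY;Y_r|X_r)$ and
list the $k$ with $Z_j(k)\le2^{nR_r}p(k|\bx_r)$. The list has expected size at
most $2^{nR_r}$. Since $Z_j(\hy)/q(\hy)=\min_k Z_j(k)/q(k)$ is exponential with
mean one, (a) shows that $\hy$ is on the list with probability tending to one.
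Both maximizations may therefore be confined to the list.
\end{rem}

\section{Two-Way Relay Channel}\label{sec:two}
The relay rule \eqref{eq:enc} does not refer to the receiver, so one relay code
can serve both users. As usual for two-way channels, each user regards its own
input as part of its output.

\subsection{Achievable Rate Region without Binning}
\begin{thm}[{\cite[Theorem 3]{zv}}]\label{thm:two}
For a DM-TWRC, fix a law
\begin{align*}
p(x_1)p(x_2)p(x_r)p(y_1,y_2,y_r|x_1,x_2,x_r)p(\hat y_r|x_r,y_r)
\end{align*}
and put $D_i=I(\hY;Y_r|X_1,X_2,X_r,Y_i)$. Compress-forward without binning
achieves every pair $(R_1,R_2)$ with
\begin{align*}
R_1\le\min\{&I(X_1;Y_2,\hY|X_2,X_r),\\
            &I(X_1,X_r;Y_2|X_2)-D_2\},\\
R_2\le\min\{&I(X_2;Y_1,\hY|X_1,X_r),\\
            &I(X_2,X_r;Y_1|X_1)-D_1\},
\end{align*}
provided that
\begin{align}
D_i\le I(X_r;Y_i|X_i),\qquad i=1,2.\label{eq:c2}
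\end{align}
\end{thm}

\begin{proof}
Use the random code of Theorem~\ref{thm:one}, with an independent sender codebook
for each user, a single relay code, and common values of $\epsilon$ and $b$. The
symbols sent by user 1 are then i.i.d.\ with law $p(x_1)$ over all blocks. They
are independent of the messages of user 2 and of the codebooks of user 2 and the
relay. The link from user 2 to user 1 is therefore a DM-RC with
\begin{align*}
X=X_2,\qquad Y=(X_1,Y_1),
\end{align*}
and transition law $p(x_1)p(y_1,y_r|x_1,x_2,x_r)$. For this channel $D=D_1$.
Since $X_1$ is independent of $(X_2,X_r)$,
\begin{align*}
I(X;Y,\hY|X_r)&=I(X_2;Y_1,\hY|X_1,X_r),\\
I(X,X_r;Y)&=I(X_2,X_r;Y_1|X_1),\\
I(X_r;Y)&=I(X_r;Y_1|X_1).
\end{align*}
So \eqref{eq:r1}--\eqref{eq:c} hold with $R=R_2$. By the proof of
Theorem~\ref{thm:one}, the error probability of user 1, averaged over the
codebooks, tends to zero. The same holds for user 2 by symmetry. Fix codebooks
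for which the sum of the two error probabilities is at most its average, and let
$\epsilon\to0$ and $b\to\infty$.
\end{proof}

\subsection{Comparison with Noisy Network Coding}
Noisy network coding \cite{nnc} achieves the rate bounds of
Theorem~\ref{thm:two} without \eqref{eq:c2}. Its rates can also be reached with
short messages, by offset encoding with sliding windows \cite{ya} or by backward
decoding \cite{hk}. These results hold for general networks and give a region at
least as large. Their proofs, however, use the covering and typicality arguments
avoided here, together with decoding over all blocks, a choice among decoding
schedules, or an extra phase that delivers the last indices. In our proof,
\eqref{eq:c2} serves only to control the term $B$, in which the message is right
and the index is wrong.

\section{Conclusion}\label{sec:con}
We have reproved the Zhong--Vu rates for the finite-alphabet one-way and two-way
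relay channels, with no binning, joint decoding of message and index, and a delay
of one block. When the relay samples its description by an exponential race, the
error analysis reduces to the bound \eqref{eq:bound}. Its three terms give the
two rate bounds and the compression constraint at each receiver.

\end{document}
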